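\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,enumitem,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cut}{\mathrm{cut}}

\begin{document}

\title[Computational thresholds for integrated likelihoods]{Computational thresholds for integrated likelihoods and the price of fast Bayes factor rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when integrated likelihoods can be computed efficiently in Gaussian regression with known variance and independent, identically distributed groups of coefficients of fixed size. For an arbitrary prior, and Gram matrices with eigenvalues in a given interval, the worst-case complexity is decided by one number $\theta$. If $\theta \leq 1$, and one can integrate and sample a single group, any relative accuracy is attainable at polynomial cost. For fixed $\theta<1$ and fixed accuracy the cost is that of least squares, up to a logarithm. If $\theta>1$, it is NP-hard even to come within a factor exponential in the dimension. Only log-concave priors have $\theta \leq 1$ on every interval, and for the product moment prior the boundary lies at condition number $3/2$. We then obtain a sharp trade-off between inference and computation. Under a standard circuit complexity assumption, a symmetric prior that does not depend on the sample size $n$, and that is tractable for all designs with condition number at most $\kappa$, cannot penalize a spurious coefficient by a higher power of $n$ than $n^{-\kappa/[2(\kappa-1)]}$. A moment prior attains this rate. Finally, under a lower bound on sparse eigenvalues and a condition on the model prior, posterior model probabilities under moment priors can be approximated in total variation at polynomial cost per model, for every response and on both sides of the threshold.
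\end{abstract}

\maketitle

Bayesian model selection ranks models by their integrated likelihoods, and outside conjugate families these must be approximated. The difficulty is most visible for non-local priors \citep{johnson:2010,johnson:2012}, whose density vanishes when a coefficient is zero. For the usual choices, a spurious variable multiplies the Bayes factor by $n^{-3/2}$ or less, where a local prior gives $n^{-1/2}$. However, already in Gaussian regression with $p$ coefficients the integrand can have $2^p$ modes. The known exact formulae take exponential time \citep{kan:2008}, and the Laplace approximation is inconsistent for overfitted models \citep{rossell:2017}. \cite{rossell:2021} proposed the approximate Laplace approximation (ALA), which costs one least-squares fit and retains fast Bayes factor rates, but which does not in general estimate the integral consistently. Two questions remain. Could a better algorithm deliver the integral itself? Could a better prior deliver the same rates without the computational difficulty?

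We answer both questions in Gaussian regression with known variance, for priors under which groups of $q$ coefficients are independent draws from a law $\mu$. Suppose that the Gram matrix has eigenvalues in $[a,b]$. Let $\chi(b)$ be the largest posterior variance that one group can have, over all data and directions, when its Gram matrix is $bI$, and put
\begin{align}
\theta=(b-a)\,\chi(b). \label{eq:theta}
\end{align}
Our first main result is that, for every $\mu$, the worst-case complexity changes exactly at $\theta=1$. Up to that value the problem reduces in polynomial time to single-group computations. Beyond it, approximation within a factor $e^{cp}$ is NP-hard. For the group moment prior of \cite{rossell:2021} the boundary is at condition number $1+q/2$. Above it, for any fixed condition number, the $e^{O(p)}$ worst-case error of the ALA is of the best possible order unless $\mathrm{NP}=\mathrm{RP}$.

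The second main result rests on the fact that the same posterior variance controls Bayes factor rates. For a symmetric scalar prior and a variable uncorrelated with the response, the derivative of the log Bayes factor with respect to $n$ is $-1/2$ times the posterior variance. A fast rate therefore requires a large variance, and a large variance makes the integral hard. Under a circuit complexity assumption, we show that the best polynomial rate per spurious coefficient that is compatible with efficient computation at condition number $\kappa$ is
\begin{align}
n^{-\kappa/[2(\kappa-1)]}, \label{eq:rate}
\end{align}
among symmetric priors that do not depend on $n$. Moment priors attain it. As $\kappa \to \infty$ one is left with the rate $n^{-1/2}$ of the Bayesian information criterion \citep{schwarz:1978}.

These lower bounds concern the relative error in the Bayes factor of a given model, for worst-case designs. They do not say that model selection with non-local priors is infeasible. Indeed, we also prove that under moment priors the posterior distribution over models can be approximated in total variation at polynomial cost per model. This needs a lower bound on sparse eigenvalues and a condition on the model prior, but no assumption on the response.

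The sufficiency of $\theta<1$ for efficient computation is essentially known. It is the convexity condition of \cite{bauerschmidt:2019}, and conditions of this type were used for posterior sampling by \cite{montanari:2024} and \cite{bruna:2024}. \cite{barvinok:2021} used the same mechanism for permanents of positive definite matrices, which are Gaussian product moments. On this side we add only a bound of order $p^3$ on the cost, using an argument of \cite{chen:2022}. On the other side, the closest result is for two-point spins: \cite{galanis:2024}, confirming a conjecture of \cite{kunisky:2024}, proved that the spectral condition of \cite{eldan:2022} for Ising models is sharp. We borrow their plan of weakly coupling many mean-field blocks. Their analysis uses the two explicit phases of a block. For a general prior the phases are unknown and the spins are unbounded and asymmetric, and for \eqref{eq:rate} the reduction must also be uniform in $n$. Lemma \ref{lem:cut} deals with these points. Hardness for Gaussian product moments with unrestricted spectrum follows from work on permanents \citep{meiburg:2023,ebrahimnejad:2025}; see also \cite{anari:2026}. To our knowledge, no earlier result links Bayes factor rates to computational complexity.

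Sections \ref{sec:lik} and \ref{sec:prior} set out the likelihood and the priors. Section \ref{sec:approx} reviews the ALA and describes a consistent estimator. Section \ref{sec:theory} states the theorems, Section \ref{sec:examples} gives examples and Section \ref{sec:discussion} discusses limitations. All proofs are in the supplementary material.

\section{Likelihood}\label{sec:lik}

Let $y \sim \N(Z\beta,I_n)$, where the error variance is known and has been scaled to 1. The columns of $Z$ form $J$ groups $Z_1,\ldots,Z_J$ of a fixed size $q$, with coefficients $\beta_j \in \R^q$. A model is a set $\gamma \subseteq \{1,\ldots,J\}$, and has $p_\gamma=q|\gamma|$ coefficients. Under $\gamma$ the $\beta_j$ with $j\in\gamma$ are independent draws from a probability measure $\mu$, and the others are zero. Writing $Q_\gamma=Z_\gamma^TZ_\gamma$ and $h_\gamma=Z_\gamma^Ty$, the Bayes factor against the empty model is $B_\gamma=p(y\mid\gamma)/p(y\mid\emptyset)=B(Q_\gamma,h_\gamma)$, where
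\begin{align}
B(Q,h)=\int \exp\left\{h^T\beta-\tfrac12\beta^TQ\beta\right\}\prod_j\mu(d\beta_j). \label{eq:B}
\end{align}
Let $B_{\gamma\gamma'}=B_\gamma/B_{\gamma'}$. When only one model is involved we take it to be the full one, of dimension $p=qJ$. We denote by $\Q(a,b)$ the symmetric matrices, of any order $p=qJ$, with eigenvalues in $[a,b]$. If $a>0$, every $Q\in\Q(a,b)$ and every $h$ arise from some data set of any size $n\geq p$, so we regard $(Q,h)$ as the input. A design is \emph{standardized} if $Z_j^TZ_j=nI_q$ for all $j$. Its condition number is that of $Q$.

Throughout, $|\cdot|$ applied to a vector is the Euclidean norm, $\xi$ is a standard Gaussian vector of the appropriate dimension, and $c,C$ are positive constants that may change between occurrences.

\section{Prior}\label{sec:prior}

No assumption is placed on $\mu$ unless stated. For $b>0$ and $u\in\R^q$ define
\begin{align*}
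\psi_b(u)&=\log\int e^{u^Tx-b|x|^2/2}\mu(dx), &
\mu_{b,u}(dx)&=e^{u^Tx-b|x|^2/2-\psi_b(u)}\mu(dx).
\end{align*}
Thus $\mu_{b,u}$ is the posterior of one group, with mean $\nabla\psi_b(u)$ and covariance $\nabla^2\psi_b(u)$. The function $\psi_b$ is smooth and convex, and $\psi_b(u)\leq |u|^2/(2b)$. The quantity in \eqref{eq:theta} is
$$
\chi(b)=\sup_{u\in\R^q}\lambda_{\max}\{\nabla^2\psi_b(u)\}\in[0,\infty].
$$

Our hardness results are in the Turing model, with rational inputs and with continuous random variables rounded to polynomially many digits. They need no computability assumption on $\mu$. For upper bounds we count as one operation an arithmetic step, a scalar random draw, an evaluation of $\psi_b$ or $\nabla\psi_b$, and a draw from $\mu_{b,u}$. The last two are problems in the fixed dimension $q$, which for the moment priors below can be solved by quadrature and rejection sampling. As is customary, these counts ignore rounding.

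\subsection{Moment priors}

The moment prior of order $r>0$ is
\begin{align}
\mu(dx)\propto |x|^{2r}e^{-\tau|x|^2/2}\,dx, \label{eq:mom}
\end{align}
where $r$ and $\tau>0$ are fixed rationals. For $q=1$ it gives the product moment prior of \cite{johnson:2012}. For $r=1$ and a standardized design it is the group moment prior of \cite{rossell:2021}, with $\tau=(q+2)/g_N$ in their notation. Put $\ell(z)=\log E|z+\xi|^{2r}$ for $z\in\R^q$. Completing the square shows that, with $t=b+\tau$,
\begin{align}
\psi_b(u)=\left(\frac q2+r\right)\log\frac{\tau}{t}+\frac{|u|^2}{2t}+\ell\left(\frac{u}{\sqrt t}\right)-\ell(0). \label{eq:psimom}
\end{align}

\begin{lemma}\label{lem:mom}
For all $z$, $\ell(z)\geq\ell(0)$ and $\nabla^2\ell(z)\preceq\nabla^2\ell(0)=(2r/q)I$. Hence the prior \eqref{eq:mom} has $\chi(b)=(1+2r/q)/(b+\tau)$.
\end{lemma}

\section{Approximating the integral}\label{sec:approx}

\subsection{Product of expectations}

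Under \eqref{eq:mom}, with $P=Q+\tau I$ and a constant $c_0$ that depends only on $(q,r,\tau)$,
\begin{align}
B(Q,h)=c_0^J\det(P)^{-1/2}e^{h^TP^{-1}h/2}\,E\prod_j|\beta_j|^{2r}, \qquad \beta\sim\N(P^{-1}h,P^{-1}). \label{eq:prodmom}
\end{align}
For $r=1$, \cite{rossell:2021} replace the last factor by a product of expectations. Let $\tilde B$ be the result of replacing it by $\prod_jE|\beta_j|^2$. This is their ALA, except that they use least-squares rather than posterior moments.

\begin{prop}\label{prop:ala}
If $r=1$ and $Q$ has condition number at most $\kappa$, then $|\log\tilde B-\log B|\leq(p/2+J)\log\kappa$ for all $h$.
\end{prop}

\subsection{A consistent estimator}\label{ssec:algorithm}

Consider now any $\mu$ and $Q\in\Q(a,b)$ with $\theta<1$. The following estimator combines a Gaussian auxiliary variable with path sampling \citep{gelman:1998}. Factorize $bI-Q=FF^T$, with $F$ square, and put $f(w)=\sum_j\psi_b\{(h+Fw)_j\}$.
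\begin{enumerate}[leftmargin=*]
\item Iterate $w\leftarrow\nabla f(w)$ from $w=0$ until reaching a point $w_0$ with $|\nabla f(w_0)-w_0|\leq1$. Write $Y=F^T\beta-w_0$.
\item Independently for each $s\in\{1/M,2/M,\ldots,1\}$, draw $w\sim\N(0,I)$ and repeat the following sweep. Set $u=h+F(w_0+\sqrt s\,w)$, draw $\beta_j\sim\mu_{b,u_j}$ independently over $j$, and draw $w\sim\N(\sqrt s\,Y,I)$. Let $U_s$ be the last value of $|Y|^2/2$.
\item Return $\log\hat B=f(w_0)-|w_0|^2/2+M^{-1}\sum_sU_s$.
\end{enumerate}
A sweep takes $O(p^2)$ operations. We shall see that $M$ of order $p$ and a logarithmic number of sweeps are enough.

\section{Theory}\label{sec:theory}

Section \ref{ssec:general} treats arbitrary priors and Section \ref{ssec:moment} moment priors. Section \ref{ssec:rates} gives the trade-off with Bayes factor rates, and Section \ref{ssec:pp} turns to posterior model probabilities.

\subsection{Arbitrary priors}\label{ssec:general}

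Theorem \ref{thm:dichotomy} leaves no intermediate case. Either the integral can be computed to any relative accuracy, or even its logarithm cannot be computed to within a small multiple of $p$. Posterior sampling has the same threshold.

\begin{thm}\label{thm:dichotomy}
Let $\mu$ be any probability measure on $\R^q$, let $0<a<b$, and let $\theta$ be as in \eqref{eq:theta}.
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item Suppose that $\delta=1-\theta>0$. For every $Q\in\Q(a,b)$, $h\in\R^p$ and $\epsilon\in(0,1)$, the estimator of Section \ref{ssec:algorithm} achieves $P(|\log\hat B-\log B|\leq\epsilon)\geq3/4$ in
$$
C_q\,\frac{p^3}{\delta^{4}\epsilon^{2}}\,\log\frac{2+p+|\nabla f(0)|}{\delta\epsilon}
$$
operations, where $C_q$ depends only on $q$. Within the same cost one can draw from a law at total variation distance at most $\epsilon$ from the posterior. If $\theta=1$, both tasks take a number of operations polynomial in $p$, $|h|$ and $1/\epsilon$.
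\item Suppose that $\theta>1$ and that $a,b$ are rational. There are $c,C>0$ such that it is NP-hard to approximate $B(Q,h)$ within a factor $e^{cp}$ over $Q\in\Q(a,b)$ and $|h|\leq C\sqrt p$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm samples within total variation distance $1/4$ of the posterior on all these inputs.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:logconcave}
One has $\theta\leq1$ for all $0<a<b$ if and only if $\mu$ is log-concave.
\end{cor}

Hence Student, horseshoe, spike-and-slab and two-sided non-local priors all give hard integrals on some class of designs with bounded condition number. For a spike-and-slab $\mu$, the integral \eqref{eq:B} is the normalizing constant of the posterior over all $2^J$ models.

\subsection{Moment priors}\label{ssec:moment}

For moment priors the threshold takes a simple form under the usual scaling of the design. The hard instances in Part (ii) below have $Z^Ty=0$. Part (iii) shows that, at a somewhat larger condition number, hardness persists when the response is pure noise.

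\begin{thm}\label{thm:mom}
Let $\mu$ be as in \eqref{eq:mom} and put $\kappa^*=1+q/(2r)$. Consider standardized designs with $n\geq p$ and condition number at most $\kappa$.
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item If $\kappa<\kappa^*$, then Theorem \ref{thm:dichotomy}(i) applies with $\delta$ bounded below by a constant that depends only on $(q,r,\kappa)$. If $\kappa=\kappa^*$, it applies with $1/\delta\leq1+nJ/\tau$.
\item If $\kappa>\kappa^*$, there is $c>0$ such that approximating $B(Q,0)$ within a factor $e^{cp}$ is NP-hard.
\item Let $q=r=1$ and $\kappa>1+1/\{2E[\xi^2/(1+\xi^2)]\}\approx2.452$. Unless $\mathrm{NP}=\mathrm{RP}$, there is $c>0$ such that no randomized polynomial-time algorithm does the following for every such design: approximate $B(Q,Z^Ty)$ within a factor $e^{cp}$, with probability at least $3/4$ over $y\sim\N(0,I_n)$ and its own randomness.
\end{enumerate}
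\end{thm}

By Proposition \ref{prop:ala} and Part (ii), for $r=1$ and fixed $\kappa>\kappa^*$ the worst-case error of the ALA can be improved only in the constant of the exponent, unless $\mathrm{NP}=\mathrm{RP}$.

\subsection{Bayes factor rates}\label{ssec:rates}

We now ask which rates are available if one is free to choose the prior, but insists on being able to compute with it.

\begin{defn}
Let $\kappa>1$ be rational. A prior $\mu$ is $\kappa$-tractable if a randomized algorithm, given $n$, a matrix $Q\in\Q(n/\kappa,n)$ of order $p\leq n$ and a vector $h$, returns $B(Q,h)$ within a factor 2 with probability at least $3/4$, in time polynomial in $n$, $|h|$ and the input length.
\end{defn}

We use two conditions.
\begin{enumerate}[leftmargin=*,label=(C\arabic*)]
\item The prior $\mu$ does not depend on $n$ and is invariant under $x\mapsto-x$.
\item 3-SAT has no polynomial-size circuits, even when they are only required to be correct for infinitely many input lengths.
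\end{enumerate}
Condition (C1) allows atoms, heavy tails and any behaviour at the origin. Some condition of this kind is needed, since a Gamma prior is log-concave and can vanish at zero to any order. Condition (C2) is the usual almost-everywhere form of $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. It enters because the reduction is tuned to the prior separately for each $n$.

Part (i) of the next theorem is a lower bound on Bayes factors that holds for every response. Part (ii) shows that its exponent is sharp.

\begin{thm}\label{thm:rates}
Let $\kappa>1$ be rational and $\rho=\kappa/(\kappa-1)$.
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item Assume (C1)--(C2) and that $\mu$ is $\kappa$-tractable. For every $\rho'>\rho$ there is $c>0$ such that
$$
B_{\gamma\gamma'}\geq\left(c\,n^{-\rho'/2}\right)^{p_\gamma-p_{\gamma'}}
$$
for all $n\geq1$, all $y$, and all $\gamma'\subset\gamma$ with $\lambda_{\max}(Q_\gamma)\leq n$.
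\item The moment prior of order $r=q/[2(\kappa-1)]$ is $\kappa$-tractable. Suppose that $\gamma'\subset\gamma$ are fixed, that $Q_\gamma\in\Q(n/\kappa,n)$, and that $y$ is generated from $\gamma'$ with fixed coefficients. Then under this prior
$$
\log B_{\gamma\gamma'}=-\frac{\rho}{2}(p_\gamma-p_{\gamma'})\log n+O_p(1).
$$
\end{enumerate}
\end{thm}

Under (C1)--(C2), a prior that is tractable for every $\kappa$ therefore cannot improve on $n^{-1/2}$ by any power of $n$. At the other extreme, the inverse moment and exponential moment priors \citep{johnson:2010,rossell:2017,shin:2018} vanish to infinite order at zero, so $B(nI_q,0)$ decreases faster than any power of $n$. Under (C2), with fixed hyperparameters, they are not $\kappa$-tractable for any $\kappa>1$.

\subsection{Posterior model probabilities}\label{ssec:pp}

Posterior model probabilities $p(\gamma\mid y)\propto p(\gamma)B_\gamma$ call for less than a small relative error in each $B_\gamma$. A model may be scored poorly if its submodels are much more probable. Theorem \ref{thm:pp} uses this to bypass the threshold. Here $J$ may exceed $n$, and we assume the following.
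\begin{enumerate}[leftmargin=*,label=(D\arabic*)]
\item The design is standardized, and for a fixed $\lambda_0\in(0,1)$ one has $\lambda_{\min}(Q_\gamma)\geq\lambda_0n$ for all non-empty $\gamma$ with $p(\gamma)>0$.
\item There is $\omega>0$ such that $p(\gamma\cup\{j\})\leq\omega p(\gamma)$ for all $\gamma$ and $j\notin\gamma$, and $\omega J^{1+\zeta}\leq n^{q/2+r}$ for a fixed $\zeta>0$.
\end{enumerate}
For $r\geq1$ and large $n$, (D2) holds for the Beta-Binomial(1,1) prior truncated at a size $\bar J\leq\min\{n,J/2\}$ whenever $J$ is polynomial in $n$, since one may take $\omega=2\bar J/J$. It excludes hierarchical constraints between groups.

\begin{thm}\label{thm:pp}
Let $\mu$ be as in \eqref{eq:mom}, assume (D1)--(D2), and let $\epsilon\in(0,1)$. There are estimators $\hat B_\gamma$, each computed from $(Q_\gamma,h_\gamma)$ in a number of operations polynomial in $p_\gamma$, $1/\epsilon$ and $\log(2+nJ+|h_\gamma|)$, with the following property. For every $y$, with probability at least $3/4$, the distribution $\hat p(\gamma\mid y)\propto p(\gamma)\hat B_\gamma$ is within total variation distance $\epsilon$ of $p(\gamma\mid y)$.
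\end{thm}

The estimators fill in the prior on a ball of radius $O(n^{-1/2})$ around zero, which makes each integrand log-concave, and then reweight. The theorem concerns the scoring of models, and says nothing about the cost of searching among them.

\section{Examples}\label{sec:examples}

If $\mu$ is uniform on $\{-1,1\}$ then $\chi(b)=1$, and Theorem \ref{thm:dichotomy} reduces to the known Ising threshold $b-a=1$.

For moment priors, the critical condition number and the factor by which a spurious group multiplies the Bayes factor are as follows.
\begin{center}
\begin{tabular}{lcc}\hline
Prior & $\kappa^*$ & Factor per spurious group\\ \hline
$q=1$, $r=1$ & $3/2$ & $n^{-3/2}$\\
$q=1$, $r=2$ & $5/4$ & $n^{-5/2}$\\
$q=5$, $r=1$ & $7/2$ & $n^{-7/2}$\\ \hline
\end{tabular}
\end{center}
The last row corresponds to the five-dimensional spline groups used by \cite{rossell:2021}. For $r=1$ the exponent is $q/2+1$ per group, because the moment penalty acts once per group. When $q>1$ this is smaller than the exponent $3q/2$ stated in their Theorem 2.

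The ALA can have exponential error below the threshold too. Take $q=r=1$ and $h=0$, and let $P^{-1}$ consist of identical $2\times2$ blocks with equal variances and correlation $\varrho$. Then $B/\tilde B=(1+2\varrho^2)^{p/2}$, while $\theta<1$ for $0<\varrho<1/5$.

Finally, a standardized design with $q=1$ and all correlations equal to $1/2$ has condition number $p+1$. Theorem \ref{thm:mom}(i) does not cover it, but (D1) holds with $\lambda_0=1/2$, so Theorem \ref{thm:pp} applies under (D2).

\section{Discussion}\label{sec:discussion}

For independent priors in Gaussian regression, the rate at which a Bayes factor rejects spurious variables and the range of designs on which it can be computed are governed by the same posterior variance. Moment priors lie on the boundary of what is possible. For them, under (D1)--(D2), the difficulty does not carry over to posterior model probabilities.

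The results have several limits. All lower bounds are for worst-case designs, and particular designs above the threshold can be easy. For pure noise responses and the product moment prior we have located the transition only between $3/2$ and about $2.452$. Theorem \ref{thm:rates} does not restrict priors that change with $n$, such as the filled-in prior behind Theorem \ref{thm:pp}, nor penalties imposed through $p(\gamma)$. We have not treated unknown dispersion, non-Gaussian likelihoods or priors with dependence across groups. The algorithms are meant to establish complexity bounds, and we have not tuned or tested them numerically.

\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{lemma}{0}\renewcommand{\thelemma}{S\arabic{lemma}}
\setcounter{equation}{0}\renewcommand{\theequation}{S.\arabic{equation}}

\section*{Supplementary material}

Section \ref{sec:proof_mom_lemma} proves Lemma \ref{lem:mom} and Proposition \ref{prop:ala}. Section \ref{sec:aux} contains two auxiliary results, the second of which underlies all the lower bounds. Sections \ref{sec:proof_dichotomy}--\ref{sec:proof_pp} prove the theorems. We use three published facts.
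\begin{enumerate}[leftmargin=*,label=(F\arabic*)]
\item Marginals of log-concave functions are log-concave \citep{prekopa:1973}. Convolutions and weak limits of log-concave probability measures are log-concave \citep{borell:1974}.
\item If $w$ has density $e^{-W}$ and $W(w)-\delta|w|^2/2$ is convex, then $\Var\,\varphi(w)\leq\delta^{-1}E|\nabla\varphi(w)|^2$ \citep{brascamp:1976}.
\item For a graph $H$, let $\cut(H)$ be the largest fraction of edges crossing a bipartition. There are constants $k_0<k_1$ and a polynomial-time map from 3-SAT formulae to 3-regular graphs such that $\cut(H)\geq k_1$ for satisfiable formulae and $\cut(H)\leq k_0$ for the others \citep{berman:1999}.
\end{enumerate}

\section{Proof of Lemma \ref{lem:mom} and Proposition \ref{prop:ala}}\label{sec:proof_mom_lemma}

The moments of the non-central chi-square law give $E|z+\xi|^{2r}=e^{\ell(0)}k(|z|^2/2)$, where $k(s)={}_1F_1(-r;q/2;-s)$. Kummer's equation reads $sk''+(q/2+s)k'-rk=0$. Hence $\varphi=k'/k$ satisfies $\varphi(0)=2r/q$ and
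\begin{align*}
s(\varphi'+\varphi^2)+(q/2+s)\varphi&=r,\\
s\varphi''+(1+q/2+s+2s\varphi)\varphi'&=-\varphi^2-\varphi,
\end{align*}
the second equation being the derivative of the first. At a first zero of $\varphi$ the first equation would give $\varphi'>0$, so $\varphi>0$ on $[0,\infty)$. The second gives $\varphi'(0)<0$, and at a first zero of $\varphi'$ it would give $\varphi''<0$, so $\varphi'<0$ on $[0,\infty)$. Therefore $\ell$ increases with $|z|$, and $\nabla^2\ell(z)=\varphi I+\varphi'zz^T\preceq\varphi(0)I$ with equality at $z=0$. Lemma \ref{lem:mom} follows from \eqref{eq:psimom}.

For Proposition \ref{prop:ala}, let $P\in\Q(a',b')$ with $b'/a'\leq\kappa$, and put $m=P^{-1}h$. As densities,
\begin{align}
\kappa^{-p/2}\N(m,I/b')\leq\N(m,P^{-1})\leq\kappa^{p/2}\N(m,I/a'). \label{eq:sandwich}
\end{align}
Let $\Pi_-=\prod_j(|m_j|^2+q/b')$ and $\Pi_+=\prod_j(|m_j|^2+q/a')$. Then $E\prod_j|\beta_j|^2$ lies in $[\kappa^{-p/2}\Pi_-,\kappa^{p/2}\Pi_+]$, while $\prod_jE|\beta_j|^2$ lies in $[\Pi_-,\Pi_+]$. The result follows since $\Pi_+/\Pi_-\leq\kappa^J$. \qed

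\section{Auxiliary results}\label{sec:aux}

\begin{lemma}\label{lem:moment}
There is $C=C(\mu,a,b)$ such that, for all $Q\in\Q(a,b)$ and $h$, the posterior satisfies $E|\beta|^2\leq C(p+|h|^2)$.
\end{lemma}

\begin{proof}
By Jensen's inequality, $(a/4)E|\beta|^2\leq\log B(Q-aI/2,h)-\log B(Q,h)$. Maximizing the integrand bounds the first term by $|h|^2/a$. Since $Q\preceq bI$ and $\psi_b$ is convex,
$\log B(Q,h)\geq\sum_j\psi_b(h_j)\geq J\psi_b(0)-\sqrt J\,|\nabla\psi_b(0)|\,|h|$.
\end{proof}

Fix $d\geq1$ and let $e_1$ be the first coordinate vector of $\R^d$. For a 3-regular graph $H$ on $V$ vertices, let $L_H$ be the $Vd\times Vd$ matrix whose $(v,v')$ block is $-e_1e_1^T/3$ if $v$ and $v'$ are adjacent, and zero otherwise. Then $\|L_H\|\leq1$. As $z^TL_Hz$ is affine in each block $z_v$,
\begin{align}
\max_{|z_1|,\ldots,|z_V|\leq1}z^TL_Hz=V\{2\cut(H)-1\}\in[0,V], \label{eq:opt}
\end{align}
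and the maximum is attained with every $z_v=\pm e_1$.

The next lemma encodes $\cut(H)$ in a Gaussian integral of an almost arbitrary convex function. The idea is to use a pigeonhole argument to find a coupling strength at which the size of the mean-field solution is stable. This replaces any analysis of the phases.

\begin{lemma}\label{lem:cut}
Let $\Lambda:\R^d\to\R$ be convex and depend only on $|u|$, with $\Lambda(0)=0$. Suppose that, for rationals $0<\lambda_1<\lambda_2<\lambda_3\leq1$ and some $\Delta,D>0$,
\begin{align}
\sup_u\left\{\Lambda(u)-\frac{|u|^2}{2\lambda_1}\right\}\geq\Delta,\qquad
\sup_u\left\{\Lambda(u)-\frac{|u|^2}{2\lambda_3}\right\}\leq D. \label{eq:hyp}
\end{align}
Then there are rationals $\lambda,\alpha$ and numbers $T\in\R$, $c_*>0$, $N_0$ such that the following holds for all $N\geq N_0$ and all 3-regular $H$. The matrix $A=\lambda I+\alpha L_H$ has eigenvalues in $[\lambda_1,\lambda_2]$, and
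$$
\Z=E\exp\Big\{N\sum_{v=1}^V\Lambda(u_v)\Big\},\qquad u\sim\N(0,A/N),
$$
satisfies $\log\Z\geq NV(T+c_*)$ if $\cut(H)\geq k_1$, and $\log\Z\leq NV(T-c_*)$ if $\cut(H)\leq k_0$.

Moreover, $1/c_*$ and the denominators of $\lambda,\alpha$ are at most $C\log(2+D)$, $N_0\leq C\log^2(2+D)$ and $|T|\leq C(1+D)$, where $C$ depends only on $(d,\lambda_1,\lambda_2,\lambda_3,\Delta)$.
\end{lemma}

\begin{proof}
Let $\Lambda^*$ be the convex conjugate of $\Lambda$. It depends only on $|m|$, and $\Lambda^*(m)\geq\max\{0,\lambda_3|m|^2/2-D\}$. Since $\Lambda=\Lambda^{**}$, for any positive definite $S$
$$
\Phi(S):=\sup_u\Big\{\sum_v\Lambda(u_v)-\tfrac12u^TS^{-1}u\Big\}=\sup_m\Big\{\tfrac12m^TSm-\sum_v\Lambda^*(m_v)\Big\}.
$$
Let $G(\lambda)=\max_{m\in\R^d}\{\lambda|m|^2/2-\Lambda^*(m)\}$. For $\lambda\in[\lambda_1,\lambda_2]$ the same duality gives $\Delta\leq G(\lambda)\leq D$. The maximum is attained, and the norm $R$ of any maximizer satisfies
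\begin{align}
2\Delta\leq R^2\leq2D/(\lambda_3-\lambda_2). \label{eq:Rbounds}
\end{align}

\emph{Choice of parameters.} Let $\eta=(k_1-k_0)/4$. Let $M$ be the least positive integer with $(1+\eta)^M\geq D/[\Delta(\lambda_3-\lambda_2)]$, and put $\alpha=(\lambda_2-\lambda_1)/(2M+1)$. Choose a maximizer at each of the points $\lambda_1+(2i+1)\alpha$, $i=0,\ldots,M$. By \eqref{eq:Rbounds} their squared norms cannot grow by a factor greater than $1+\eta$ at every step. Hence there are consecutive points $\lambda$ and $\lambda+2\alpha$ whose maximizers have norms $R$ and $R'$ with $R'^2\leq(1+\eta)R^2$. The eigenvalues of $A$ lie in $[\lambda-\alpha,\lambda+\alpha]\subseteq[\lambda_1,\lambda_2]$.

\emph{Lower bound.} For any $m$, inserting $\Lambda(u_v)\geq m_v^Tu_v-\Lambda^*(m_v)$ and integrating gives $N^{-1}\log\Z\geq m^TAm/2-\sum_v\Lambda^*(m_v)$. Taking $m_v=\pm Re_1$ according to a maximum cut,
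\begin{align}
\frac{\log\Z}{NV}\geq G(\lambda)+\frac{\alpha R^2}{2}\{2\cut(H)-1\}. \label{eq:lower}
\end{align}

\emph{Upper bound.} Put $S=A+\eta\alpha I$. Inserting $\sum_v\Lambda(u_v)\leq\Phi(S)+u^TS^{-1}u/2$ and integrating gives
\begin{align}
\Z\leq e^{N\Phi(S)}\det\{I+A/(\eta\alpha)\}^{1/2}\leq e^{N\Phi(S)}\{1+1/(\eta\alpha)\}^{Vd/2}. \label{eq:det}
\end{align}
To bound $\Phi(S)$, fix $m$ and write $m_v=t_v\bar m_v$, where $\bar m_v$ is the projection of $m_v$ on the ball of radius $R'$ and $t_v\geq1$. Put $x_v=|m_v|^2-|\bar m_v|^2=R'^2(t_v^2-1)$. We have $0\leq t_vt_{v'}-1\leq(t_v^2+t_{v'}^2-2)/2$, and the norms of the blocks in each row of $L_H$ add up to 1. Therefore $m^TL_Hm\leq\bar m^TL_H\bar m+\sum_vx_v$. As $\eta\leq1$,
$$
\tfrac12m^TSm-\sum_v\Lambda^*(m_v)\leq\frac{\alpha}{2}\bar m^T(L_H+\eta I)\bar m+\sum_v\left\{\frac{\lambda|m_v|^2}{2}-\Lambda^*(m_v)+\alpha x_v\right\}.
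$$
Each term in braces is at most $G(\lambda)$. This is clear when $x_v=0$. Otherwise the term equals $(\lambda+2\alpha)|m_v|^2/2-\Lambda^*(m_v)-\alpha R'^2$, which is at most $G(\lambda+2\alpha)-\alpha R'^2$. That is the value of $\lambda|m|^2/2-\Lambda^*(m)$ at the maximizer chosen for $\lambda+2\alpha$, so it is at most $G(\lambda)$. By \eqref{eq:opt},
$$
\Phi(S)/V\leq G(\lambda)+\frac{\alpha R'^2}{2}\{2\cut(H)-1+\eta\}.
$$
Let $N_0=d\log\{1+1/(\eta\alpha)\}/(2\eta\alpha\Delta)$. For $N\geq N_0$ the last factor in \eqref{eq:det} contributes at most $\eta\alpha\Delta\leq\eta\alpha R^2/2$ to $\log\Z/(NV)$. Together with $R'^2\leq(1+\eta)R^2$, this shows that $\log\Z/(NV)$ exceeds the right-hand side of \eqref{eq:lower} by at most $2\eta\alpha R^2$.

The two cases are thus separated by an interval of length $\alpha R^2(k_1-k_0-2\eta)\geq4\eta\alpha\Delta$, which does not depend on $N$ or $H$. Take $T$ to be its midpoint and $c_*=2\eta\alpha\Delta$. The remaining claims follow from \eqref{eq:Rbounds} and $M\leq C\log(2+D)$.
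\end{proof}

Note that the first condition in \eqref{eq:hyp} holds for some $\Delta>0$ whenever $\Lambda$ is smooth and $\nabla^2\Lambda(0)\succ I/\lambda_1$.

\section{Proof of Theorem \ref{thm:dichotomy} and Corollary \ref{cor:logconcave}}\label{sec:proof_dichotomy}

Write $K=bI-Q=FF^T$ and $\chi=\chi(b)$, so that $\chi\|K\|\leq\theta$.

\subsection{Part (i)}

Let $\theta<1$. The plan is to express $\log B$ as an integral along a path, bound the variance along that path, and show that each sweep contracts relative entropy.

We have $0\preceq\nabla^2f\preceq\theta I$, so Step 1 iterates a contraction and stops after $O\{\delta^{-1}\log(2+|\nabla f(0)|)\}$ iterations. Let $\nu$ be the product of the laws $\mu_{b,(h+Fw_0)_j}$. Under $\nu$, the cumulant generating function of $Y=F^T\beta-w_0$ is $g(w)=f(w_0+w)-f(w_0)-w_0^Tw$. It satisfies $|\nabla g(0)|\leq1$ and $0\preceq\nabla^2g\preceq\theta I$. Put $U=|Y|^2/2$ and $\mathcal A(s)=\log E_\nu e^{sU}$, and let $\nu_s\propto e^{sU}\nu$. Expanding $|Y|^2$ shows that $\nu_1$ is the posterior and that
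$$
\log B=f(w_0)-|w_0|^2/2+\int_0^1\mathcal A'(s)\,ds,\qquad \mathcal A'(s)=E_{\nu_s}U,\quad \mathcal A''(s)=\Var_{\nu_s}U.
$$
Step 2 is the Gibbs sampler for the joint law proportional to $\nu(d\beta)\exp\{\sqrt s\,w^TY-|w|^2/2\}\,dw$. Its marginals are $\nu_s$ and $\pi_s(w)\propto\exp\{g(\sqrt s\,w)-|w|^2/2\}$, and the latter satisfies (F2) with constant $\delta$.

\emph{Variance.} Let $\bar Y=E(Y\mid w)=\nabla g(\sqrt s\,w)$, so that $|\bar Y|\leq1+\theta|w|$. Integration by parts gives
$$
p=E\{w^T(w-\sqrt s\,\bar Y)\}\geq\delta E|w|^2-E|w|.
$$
Hence $E|w|^2\leq3p/\delta^2$ and $E|\bar Y|^2\leq8p/\delta^2$.

Since $\nabla^2\psi_b\preceq\chi I$ everywhere, each $\mu_{b,u}$ is sub-Gaussian with variance parameter $\chi$. Its central moments of order $k\leq4$ are therefore at most $C_q\chi^{k/2}$. Given $w$, the vector $\tilde\beta=\beta-E(\beta\mid w)$ has independent centred blocks, and $U=|\bar Y|^2/2+\bar Y^TF^T\tilde\beta+\tilde\beta^TK\tilde\beta/2$. Thus
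\begin{align*}
\Var(U\mid w)&\leq2|\bar Y|^2+C_q\chi^2\,\mathrm{tr}(K^2)\leq2|\bar Y|^2+C_qp,\\
E(U\mid w)&=\tfrac12|\bar Y|^2+\tfrac12\sum_j\mathrm{tr}\{K_{jj}\nabla^2\psi_b(u_j)\}.
\end{align*}
In the second line, the gradient in $w$ of the first term has norm at most $|\bar Y|$. Third derivatives of $\psi_b$ are third central moments, so the gradient of the second term has norm at most $C_q\|F\|\,\|K\|\chi^{3/2}\sqrt J\leq C_q\sqrt p$. By (F2),
\begin{align}
\mathcal A''(s)\leq\mathcal V:=C_qp/\delta^3\qquad(0\leq s\leq1). \label{eq:var}
\end{align}

\emph{Mixing.} We follow the localization argument of \cite{chen:2022}. For $\sigma\in[0,1]$ put
$$
g_\sigma(z)=\log E_\nu e^{z^TY+\sigma U}=\log Ee^{g(z+\sqrt\sigma\xi)},\qquad c_\sigma=\theta/(1-\sigma\theta).
$$
For $\sigma>0$ we have
$$
\frac{\theta|x|^2}{2}-\frac{|x-z|^2}{2\sigma}=\frac{c_\sigma|z|^2}{2}-\frac{1-\sigma\theta}{2\sigma}\left|x-\frac{z}{1-\sigma\theta}\right|^2.
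$$
Since $g(x)-\theta|x|^2/2$ is concave, (F1) yields $\nabla^2g_\sigma\preceq c_\sigma I$.

Let $\nu'$ be any law with $\bar k=\KL(\nu'\|\nu_s)<\infty$. Observe $X_t=tY+W_t$ for $t\leq s$, where $W$ is an independent Brownian motion. Let $k(t)$ be the relative entropy between the laws of $X_{[0,t]}$ under $\nu'$ and under $\nu_s$. Under $\nu_s$, the conditional law of $\beta$ given $X_{[0,t]}$ is proportional to $e^{X_t^TY+(s-t)U}\nu$, under which $Y$ is sub-Gaussian with variance parameter $c_{s-t}$. By the variational formula for relative entropy, the squared distance between the conditional means of $Y$ under $\nu'$ and $\nu_s$ is at most $2c_{s-t}$ times the relative entropy between the two conditional laws. By the chain rule, the latter has expectation $\bar k-k(t)$ under $\nu'$. Girsanov's theorem states that $k'(t)$ is half the expected squared distance between these means. Hence $k'(t)\leq c_{s-t}\{\bar k-k(t)\}$, which integrates to $k(s)\leq s\theta\bar k$.

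Given $\beta$, the variable $X_s/\sqrt s$ is a draw of $w$. So the update of $w$ contracts relative entropy by a factor $\theta$, and the update of $\beta$ does not increase it. Initially,
$$
\KL\{\N(0,I)\|\pi_s\}=\log Ee^{g(\sqrt s\xi)}-Eg(\sqrt s\xi)\leq\frac p2\log\frac1\delta+\frac1{2\delta}\leq\frac p\delta.
$$
After $O\{\delta^{-1}\log(2Mp/\delta)\}$ sweeps, Pinsker's inequality places the $M$ final draws jointly within total variation distance $1/10$ of independent draws from the $\nu_s$.

\emph{Conclusion.} For exact draws, \eqref{eq:var} bounds both the bias and the variance of $\log\hat B$ by $\mathcal V/M$. With $M=\lceil100\mathcal V/\epsilon^2\rceil$, Chebyshev's inequality bounds their failure probability by $1/25$. The operation count follows, and the chain at $s=1$ provides the posterior draw.

If $\theta=1$, put $Q_s=bI-sK$ and $\mathcal B(s)=\log B(Q_s,h)$. By Lemma \ref{lem:moment},
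\begin{align}
0\leq\mathcal B'(s)=E_s(\beta^TK\beta/2)\leq C(p+|h|^2), \label{eq:path}
\end{align}
where $E_s$ refers to the posterior for $(Q_s,h)$. The symmetrized relative entropy between the posteriors at $s$ and $s'$ is $(s'-s)\{\mathcal B'(s')-\mathcal B'(s)\}$. So replacing $Q$ by $Q_s$ with $1-s=c\epsilon^2/(p+|h|^2)$ changes $\log B$, and the posterior in total variation, by at most $\epsilon/2$. The previous case applies to $Q_s$ with $\delta=1-s$.

\subsection{Part (ii)}

Let $\lambda_2=1-a/b$. Since $\theta>1$, by continuity there are a rational $h_0\in\R^q$, a rational unit vector $e\in\R^q$ and a rational $\lambda_1\in(0,\lambda_2)$ with $b\,e^T\nabla^2\psi_b(h_0)e>1/\lambda_1$. For $u\in\R$ define
$$
\Lambda(u)=\tfrac12\psi_b(h_0+\sqrt b\,ue)+\tfrac12\psi_b(h_0-\sqrt b\,ue)-\psi_b(h_0).
$$
This function is even and convex, $\Lambda''(0)>1/\lambda_1$, and $\Lambda(u)\leq u^2/2+|h_0|^2/(2b)-\psi_b(h_0)$. So Lemma \ref{lem:cut} applies with $d=1$ and $\lambda_3=1$.

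Fix an even $N\geq N_0$ and a vector $\sigma\in\{-1,1\}^N$ with as many positive as negative entries. Given $H$, index $J=NV$ groups by pairs $(v,i)$, give each of them $h_{vi}=h_0$, and set
\begin{align}
Q=b\left\{I-A\otimes\frac{\sigma\sigma^T}{N}\otimes ee^T\right\}\in\Q(a,b). \label{eq:instance}
\end{align}
With $S_v=\sum_i\sigma_ie^T\beta_{vi}$ and $u\sim\N(0,A/N)$,
$$
e^{-\beta^TQ\beta/2}=e^{-b|\beta|^2/2}e^{bS^TAS/(2N)}=e^{-b|\beta|^2/2}\,Ee^{\sqrt b\,u^TS}.
$$
Integrating over $\beta$ gives
$$
B(Q,h)=E\exp\sum_{v,i}\psi_b(h_0+\sqrt b\,\sigma_iu_ve)=e^{J\psi_b(h_0)}\Z.
$$
All parameters are constants, including a rational within $c_*/2$ of $\psi_b(h_0)+T$. An approximation within a factor $e^{c_*J/4}$ therefore distinguishes the two cases in (F3).

Now suppose that a sampler exists. On these instances \eqref{eq:path} gives $0\leq\mathcal B'\leq Cp$, so $\int_0^1\mathcal B''\leq Cp$. Outside a set of $s$ of measure $O(p^{-1/2})$, the variance $\mathcal B''(s)$ of $\beta^TK\beta/2$ is at most $p^{3/2}$. For such $s$, each output of the sampler gives a value within $p^{0.9}$ of $\mathcal B'(s)$ with probability at least $3/4-o(1)$. The median of $p$ outputs then does so with probability tending to 1. Averaging over a large constant number of uniform draws of $s$ estimates $\mathcal B(1)-\mathcal B(0)$ within $c_*J/4$ with probability at least $2/3$. Since $\mathcal B(0)=J\psi_b(h_0)$, we get $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$. \qed

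\subsection{Corollary \ref{cor:logconcave}}

One has $\theta\leq1$ for all $a\in(0,b)$ if and only if $\psi_b(u)-|u|^2/(2b)$ is concave. Up to an additive constant, this function is the log-density of $\mu*\N(0,I/b)$ at $u/b$. By (F1), these convolutions are log-concave for all $b$, or for all rational $b$, if and only if $\mu$ is. \qed

\section{Proof of Theorem \ref{thm:mom}}

\subsection{Part (i)}

Take $b=\lambda_{\max}(Q)\leq nJ$ and $a=b/\kappa$. Since $1+2r/q=1/(1-1/\kappa^*)$, Lemma \ref{lem:mom} gives
\begin{align}
\theta=\frac{1-1/\kappa}{1-1/\kappa^*}\cdot\frac{b}{b+\tau}, \label{eq:thetamom}
\end{align}
and both claims follow.

\subsection{Part (ii)}

Choose rationals with $1-1/\kappa^*<\lambda_1<\lambda_2<\lambda_3<1-1/\kappa$. Let $d=q$ and $\Lambda(u)=|u|^2/2+\ell(u)-\ell(0)$. By \eqref{eq:psimom} this is a cumulant generating function, hence convex. Further, $\nabla^2\Lambda(0)\succ I/\lambda_1$ and $\ell$ grows logarithmically, so Lemma \ref{lem:cut} applies.

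Fix an integer $N\geq N_0$ and take $n=p=qNV$. Let $P_0$ be the matrix whose $q\times q$ block for the groups $(v,i)$ and $(v',i')$ is $\mathrm{I}(v=v',i=i')I_q-A_{vv'}/N$. Its eigenvalues lie in $[1-\lambda_2,1]$ and its diagonal blocks equal $(1-\lambda/N)I_q$. Set
\begin{align}
t=\frac{n+\tau}{1-\lambda/N},\qquad Q=tP_0-\tau I. \label{eq:standard}
\end{align}
Then $Q_{jj}=nI_q$, and $Q$ has condition number at most $\kappa$ once $n$ is large. The Gaussian identity used after \eqref{eq:instance}, with $S_v=\sum_i\beta_{vi}$ and $t$ in place of $b$, together with \eqref{eq:psimom}, gives $B(Q,0)=(\tau/t)^{J(q/2+r)}\Z$. The conclusion follows from (F3) as before.

\subsection{Part (iii)}

Here we may take $\ell(z)=\log(1+z^2)$, which is 1-Lipschitz. Let $\bar\ell(u)=E\ell(u+\xi)$ and $\Lambda(u)=u^2/2+\bar\ell(u)-\bar\ell(0)$. This is even, and it is convex because $1+\ell''\geq0$. Integration by parts gives $\Lambda''(0)=1+2E[\xi^2/(1+\xi^2)]$, so the assumption on $\kappa$ reads $1/\Lambda''(0)<1-1/\kappa$. Choose $\lambda_1<\lambda_2<\lambda_3$ between these two numbers, apply Lemma \ref{lem:cut} with $d=1$, and define $Q$ by \eqref{eq:standard}.

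By \eqref{eq:prodmom}, $B(Q,h)$ is an explicit multiple of $\mathcal M=E\prod_jx_j^2$, where $x\sim\N(m,P_0^{-1})$ and $m=t^{-1/2}P_0^{-1}h$. Since $P_0^{-1}=I+A(I-A)^{-1}\otimes\mathbf 1\mathbf 1^T/N$, we may write $x_{vi}=m_{vi}+u_v+\xi_{vi}$ with $u\sim\N\{0,A(I-A)^{-1}/N\}$. Integrate out $\xi$ and change the law of $u$ to $\N(0,A/N)$. This gives
$$
\mathcal M=\det(I-A)^{1/2}\,E\exp\sum_v\Big\{\frac{Nu_v^2}{2}+\sum_i\ell(m_{vi}+u_v)\Big\},\qquad u\sim\N(0,A/N).
$$
Let $\mathcal W_v$ be the 1-Wasserstein distance between $\N(0,1)$ and the empirical law of $m_{v1},\ldots,m_{vN}$. Then $|\sum_i\ell(m_{vi}+u)-N\bar\ell(u)|\leq N\mathcal W_v$ for all $u$, and so
\begin{align}
\left|\log\mathcal M-\tfrac12\log\det(I-A)-p\bar\ell(0)-\log\Z\right|\leq N\sum_v\mathcal W_v. \label{eq:noise}
\end{align}

If $y\sim\N(0,I_n)$ then $h\sim\N(0,Q)$, so $m=\Sigma^{1/2}\xi$ in law, with $\Sigma=P_0^{-1}-(\tau/t)P_0^{-2}$. All but $V$ eigenvalues of $\Sigma$ equal $1-\tau/t$, and the rest are bounded. Hence $E|m-\xi|^2\leq CV+p\tau^2/t^2$. The expectation of the right-hand side of \eqref{eq:noise} is then at most
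$$
p\,\{\epsilon_N+(C/N+\tau^2/t^2)^{1/2}\},
$$
where $\epsilon_N\to0$ is the expected Wasserstein distance for $N$ independent standard Gaussians.

Neither $T$ nor $c_*$ depends on $N$. We can thus fix $N$ so that, for large $V$, this expectation is at most $c_*p/100$. By Markov's inequality the error in \eqref{eq:noise} is at most $c_*p/5$ with probability at least $0.95$. An algorithm accurate to a factor $e^{c_*p/5}$, run on a simulated response, would distinguish the two cases in (F3) with probability at least $0.7$. This implies $\mathrm{NP}=\mathrm{RP}$. \qed

\section{Proof of Theorem \ref{thm:rates}}

\subsection{Part (i)}

Let $m_2(t)$ be the expectation of $|x|^2$ under $\mu_{t,0}$. It is non-increasing in $t$, and $\partial_t\psi_t(0)=-m_2(t)/2$. The main step is to show that
\begin{align}
n\,m_2(n)\leq q\rho'\quad\text{for all large }n. \label{eq:claim}
\end{align}

Suppose not. Then for infinitely many $n$ there is a coordinate vector $e\in\R^q$ with $nE(e^Tx)^2>\rho'$ under $\mu_{n,0}$. For such $n$ put $\Lambda_n(u)=\psi_n(\sqrt n\,ue)-\psi_n(0)$. By symmetry,
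$$
\Lambda_n(u)=\log E\cosh(\sqrt n\,u\,e^Tx)\geq\log(1+\rho'u^2/2).
$$
Take $\lambda_2=1/\rho=1-1/\kappa$, a rational $\lambda_1\in(1/\rho',\lambda_2)$, and $\lambda_3=1$. The first condition in \eqref{eq:hyp} holds with
$$
\Delta=\sup_{x\geq0}\{\log(1+\rho'x)-x/\lambda_1\}>0,
$$
which does not depend on $n$. For the second, $\Lambda_n(u)\leq u^2/2-\psi_n(0)$. If $\mu(|x|\leq R_0)\geq1/2$ then $-\psi_n(0)\leq nR_0^2/2+\log2$, so we may take $D=Cn$.

Lemma \ref{lem:cut} now gives $N_0=O(\log^2n)$ and $1/c_*=O(\log n)$. Choose $N\geq N_0$ of order $\log^2n$ with $c_*N\geq10$. For a 3-regular graph on $V\leq\sqrt n$ vertices, define $Q$ by \eqref{eq:instance} with $b=n$ and $\sigma=\mathbf 1$. Then $Q\in\Q(n/\kappa,n)$, its order $qNV$ is at most $n$ for large $n$, and
$$
\log B(Q,0)=NV\psi_n(0)+\log\Z.
$$

The parameters $(e,\lambda,\alpha,N)$ and a rational within $c_*/2$ of $\psi_n(0)+T$ take $O(\log n)$ bits, and do not depend on the graph. Given them, an approximation of $B(Q,0)$ within a factor 2 distinguishes the two cases in (F3). By repeating the algorithm and fixing its random bits \citep{adleman:1978}, we obtain a circuit of size polynomial in $n$ that does so for all such graphs. Composing with the map in (F3) gives, for some fixed $c>0$, a circuit of size polynomial in $n$ for 3-SAT on inputs of length $\lfloor n^c\rfloor$. This holds for infinitely many $n$ and contradicts (C2), which proves \eqref{eq:claim}.

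By \eqref{eq:claim}, $\psi_{n+1}(0)\geq\psi_n(0)-q\rho'/(2n)$ for large $n$. Summing gives $e^{\psi_n(0)}\geq(cn^{-\rho'/2})^q$ for all $n\geq1$.

Finally, let $\upsilon=\gamma\setminus\gamma'$. Integrating first over $\beta_\upsilon$ shows that $B_{\gamma\gamma'}$ is the posterior expectation under $\gamma'$ of $B(Q_\upsilon,u)$, where $u=h_\upsilon-Z_\upsilon^TZ_{\gamma'}\beta_{\gamma'}$. Since $Q_\upsilon\preceq nI$ and $\psi_n$ is even and convex,
$$
\log B(Q_\upsilon,u)\geq\sum_{j\in\upsilon}\psi_n(u_j)\geq|\upsilon|\,\psi_n(0)
$$
for every $u$. This gives the stated bound.

\subsection{Part (ii)}

For this $r$ we have $\kappa^*=\kappa$, so \eqref{eq:thetamom} with $b=n$ gives $\theta=n/(n+\tau)$. Tractability follows from Theorem \ref{thm:dichotomy}(i).

For the rate, put $P_\gamma=Q_\gamma+\tau I$ and $m_\gamma=P_\gamma^{-1}h_\gamma$. The quantity $E|m+\sigma\xi|^{2r}$ is within constant factors of $(|m|^2+\sigma^2)^r$. Hence \eqref{eq:prodmom} and \eqref{eq:sandwich} give
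$$
\log B_\gamma=-\frac{p_\gamma}{2}\log n+\frac12h_\gamma^TP_\gamma^{-1}h_\gamma+r\sum_{j\in\gamma}\log\left(|m_{\gamma j}|^2+\frac1n\right)+O(1),
$$
and likewise for $\gamma'$. In both models, $m$ is within $O_p(n^{-1/2})$ of the true coefficients and $h^TP^{-1}h=h^TQ^{-1}h+O_p(1)$. The difference between the two values of $h^TQ^{-1}h$ has a central chi-square law. Each common group contributes $O_p(1)$ to $\log B_{\gamma\gamma'}$, and each added group contributes $-(q/2+r)\log n+O_p(1)$. The result follows because $q/2+r=q\rho/2$. \qed

\section{Proof of Theorem \ref{thm:pp}}\label{sec:proof_pp}

We replace $\mu$ by a larger measure for which Theorem \ref{thm:dichotomy}(i) always applies, and show that this inflates the total mass over all models by a bounded factor. Constants depend only on $(q,r,\tau,\lambda_0,\zeta)$.

Put $a=\lambda_0n$ and $\sigma^2=4r/a$. Let $\varphi(s)=\log s$ for $s\geq\sigma^2$, continued by its tangent line for $s<\sigma^2$. Let $\bar\mu\geq\mu$ be the finite measure obtained from $\mu$ by replacing $|x|^{2r}$ with $e^{r\varphi(|x|^2)}$, keeping the same normalizing constant. Denote by $\bar B_\gamma$ the integral \eqref{eq:B} under $\bar\mu$.

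\emph{Estimation for one model.} The function $\varphi(s)-s/\sigma^2$ is concave and non-increasing, so $r\varphi(|x|^2)-a|x|^2/4$ is concave in $x$. By (D1), $Q_\gamma\in\Q(a,b)$ with $b=n|\gamma|$. By (F2), the normalized $\bar\mu$ has $\chi(b)\leq1/(b-a/2)$, and hence $1-\theta\geq\lambda_0/(2|\gamma|)$. Theorem \ref{thm:dichotomy}(i) then allows us to estimate $\bar B_\gamma$ and to sample from the corresponding posterior at the stated cost.

The ratio $B_\gamma/\bar B_\gamma$ is the expectation under that posterior of $\prod_{j\in\gamma}(d\mu/d\bar\mu)(\beta_j)$, which lies in $[0,1]$. Given $\epsilon'>0$, estimate it from $O(\epsilon'^{-2})$ draws and multiply by the estimate of $\bar B_\gamma$. With suitable accuracies, the product is within $\epsilon'\bar B_\gamma$ of $B_\gamma$ with probability at least $2/3$. Let $\hat B_\gamma$ be the median of $O(|\gamma|\log2J)$ repetitions, so that its failure probability is at most $(2J)^{-|\gamma|}/4$, and set $\hat B_\emptyset=1$. By a union bound, with probability at least $3/4$,
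\begin{align}
|\hat B_\gamma-B_\gamma|\leq\epsilon'\bar B_\gamma\quad\text{for all }\gamma\text{ with }p(\gamma)>0. \label{eq:additive}
\end{align}

\emph{Total mass.} For $u\in\R^q$ put $z=u/\sqrt{n+\tau}$, and define
$$
I_0(u)=\int e^{u^Tx-n|x|^2/2}\mu(dx),\qquad I_1(u)=\int e^{u^Tx-n|x|^2/2}(\bar\mu-\mu)(dx).
$$
By \eqref{eq:psimom} and Lemma \ref{lem:mom}, $I_0(u)\geq cn^{-q/2-r}e^{|z|^2/2}$. The measure $\bar\mu-\mu$ is supported on $|x|\leq\sigma$ and has density at most $C\sigma^{2r}$. With $\alpha=\zeta/(1+\zeta)$, it follows that
$$
I_1(u)\leq Cn^{-q/2-r}e^{C|z|}\leq Cn^{-q/2-r}e^{\alpha|z|^2/2}.
$$
For any $0\leq\omega'\leq\omega$, (D2) then gives
\begin{align}
\omega'I_1(u)\leq C(\omega'n^{-q/2-r})^{1-\alpha}\{\omega'I_0(u)\}^{\alpha}\leq\frac CJ\{1+\omega'I_0(u)\}. \label{eq:hole}
\end{align}

Let $\mathcal S_j$ be the value of $\sum_\gamma p(\gamma)B_\gamma$ when groups $1,\ldots,j$ use $\bar\mu$ and the others use $\mu$. Pair each $\gamma\not\ni j$ with $\gamma\cup\{j\}$, fix $\beta_\gamma$, and put $u=h_j-Z_j^TZ_\gamma\beta_\gamma$. Up to a common non-negative factor, the pair contributes $p(\gamma)+p(\gamma\cup\{j\})I_0(u)$ to $\mathcal S_{j-1}$, and $p(\gamma\cup\{j\})I_1(u)$ to $\mathcal S_j-\mathcal S_{j-1}$. If $p(\gamma)=0$ both vanish by (D2). Otherwise apply \eqref{eq:hole} with $\omega'=p(\gamma\cup\{j\})/p(\gamma)$. Integrating over $\beta_\gamma$ and summing over $\gamma$ gives $\mathcal S_j\leq(1+C/J)\mathcal S_{j-1}$, so $\mathcal S_J\leq e^C\mathcal S_0$.

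On the event \eqref{eq:additive}, the total variation distance between $\hat p(\cdot\mid y)$ and $p(\cdot\mid y)$ is at most
$$
\frac{\sum_\gamma p(\gamma)|\hat B_\gamma-B_\gamma|}{\mathcal S_0}\leq\epsilon'\frac{\mathcal S_J}{\mathcal S_0}\leq\epsilon'e^C.
$$
Taking $\epsilon'=\epsilon e^{-C}$ completes the proof. \qed

\end{document}
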